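# SPRSL: Sparse Phase Retrieval via Smoothed Lifting, with a Sharp Threshold for Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval (PR) asks for a $k$-sparse signal of length $n$ given the moduli of $m$ linear measurements. The SPRSF method of Pinilla, Bacca and Arguello replaces each predicted modulus $|t|$ by $\sqrt{|t|^2+\mu^2}$ and leaves the data unchanged. This biases the cost function, so the method drives $\mu$ to zero. This paper asks whether the bias is of any use, and shows that it makes the non-convex, cardinality-constrained problem equivalent to a semidefinite program, even at a constant noise level. For real or complex Gaussian measurements, with $k$ larger than every power of $\log n$ and at most $n^{1/2-\delta}$, we identify a window $\mu_-<\mu<\mu_+$ and an explicit constant $C(\mu)$. Inside the window, the relaxation has a sharp threshold at $m=C(\mu)k^2\log(n/k^2)$. Above the threshold, under a mild condition on the smallest entry of the signal, its unique solution has rank one, has the true support, and is the global minimizer of the sparse problem. Below the threshold, the two optimal values differ by a constant. They also differ by a constant when $\mu<\mu_-$, however large $m$ is. Under Gaussian noise this last case includes the unsmoothed amplitude loss.

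## 1 Introduction

Detectors in optics and crystallography record the strength of a wave and lose its phase. Recovering a signal from such data is known as phase retrieval (PR), and sparsity allows it with fewer measurements than unknowns [2].

Algorithms for sparse PR are either non-convex or convex. The first group includes thresholded Wirtinger flow [3], SPARTA [4] and a recent instance-optimal method [5]. The second group lifts the signal to a matrix [6] and adds an $\ell_1$ penalty [7]. Li and Voroninski [8] proved that this program recovers a real signal from $O(k^2\log n)$ noiseless measurements, and that flat signals require at least a constant times $k^2/\log^2 n$. Error bounds under noise appear in [9]. An atomic norm reduces the sampling complexity to $O(k\log(n/k))$, but it is not known to be efficiently computable [10]. With noisy data, these results bound the distance from an estimate to the signal. They do not show that the estimate minimizes the sparsity-constrained cost.

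Relaxations that stay exact under noise are known for angular synchronization [11] and sparse linear regression [12]. For sparse principal component analysis, the classical relaxation is due to d'Aspremont et al. [13], and its limitations are studied in [14]. Cifuentes and Li [15] recently introduced the spartrahedron, a relaxation that is exact whenever its solution has rank one. The order $k^2\log(n/k^2)$ comes from covariance thresholding [16] and its use in semidefinite certificates [17]. Sharp transitions for covariance thresholding are known when $k\asymp\sqrt n$ [18]. To our knowledge, neither exactness under noise nor a sharp constant has been established for a tractable relaxation of sparse PR.

A different line of work smooths the amplitude loss. Usually both the prediction and the data are smoothed, so that the signal remains a minimizer [19, 20]. SPRSF [1] smooths only the prediction. We show that this asymmetry produces a spectral gap in the gradient of the lifted cost, and that the gap can absorb the Lagrange multiplier of a convex sparsity constraint. The resulting method, Sparse Phase Retrieval via Smoothed Lifting (SPRSL), returns the global minimizer of the SPRSF cost and certifies its optimality. We determine both the smoothing and the number of measurements that it needs. The convergence analysis of [1] is not used.

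## 2 Sparse Phase Retrieval Problem

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. The signal $x\in\mathbb F^n$ has unit norm and support $T$, with $|T|=k$ known. Put $x_{\min}=\min_{j\in T}|x_j|$. The data are independent, identically distributed pairs $(a_i,q_i)$, $i=1,\dots,m$, where $a_i\sim\mathcal N(0,I_n)$ or $\mathcal{CN}(0,I_n)$ and $q_i\ge0$.

The conditional law of $q_i$ given $a_i$ depends only on the modulus of $b_i=a_i^Hx$, and it does not change with $n$. Writing $(b,q)$ for a generic pair, we assume that $q$ is sub-Gaussian and that

$$\mathbb E[q|b|^2]>\mathbb E[q].\tag{1}$$

Section 5 checks this for noiseless data and for two Gaussian noise models.

With $\varphi_\mu(t)=\sqrt{t^2+\mu^2}$, the smoothed problem of [1] is

$$\mathsf P=\inf_{\|z\|_0\le k}g(z,\mu),\qquad g(z,\mu)=\frac1m\sum_{i=1}^m\big(\varphi_\mu(|a_i^Hz|)-q_i\big)^2.\tag{2}$$

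All limits are taken as $n\to\infty$ with $\mu$ fixed and

$$\frac{\log k}{\log\log n}\to\infty,\qquad k\le n^{1/2-\delta}\tag{3}$$

for a fixed $\delta>0$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

We use the following notation. Put $J=T^c$, $N=n-k$ and $L=\log n$. For a matrix $X$, $\|X\|$ is the operator norm, $|X|$ is the matrix of moduli of its entries, $\|X\|_1$ is the sum of those moduli, and $\operatorname{Diag}X$ is its diagonal part. The distance between vectors up to a global phase is $d_r$. Finally, $B\in\mathbb F^{m\times N}$ is the matrix with rows $a_{i,J}^H$. It is standard Gaussian and independent of $(a_{i,T},q_i)_{i\le m}$.

## 3 Smoothed Lifting Algorithm

The sparsity constraint is relaxed through an inequality that Boman et al. [21] used to bound the factor width of a matrix.

**Definition 1** (*Sparsity cone*). $\mathcal K_k=\{X\succeq0:\ |X|\preceq k\operatorname{Diag}X\}$.

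**Lemma 1.** *The set $\mathcal K_k$ is a convex cone with a semidefinite representation of polynomial size. Moreover, $zz^H\in\mathcal K_k$ if and only if $\|z\|_0\le k$.*

*Proof.* The inequality in Definition 1 holds exactly when some real symmetric $W$ satisfies $|X_{jl}|\le W_{jl}$ and $W\preceq k\operatorname{Diag}X$. Indeed, one may take $W=|X|$, and conversely $v^T|X|v\le|v|^TW|v|$ for real $v$. For $X=zz^H$ the inequality says $(\sum_jv_j|z_j|)^2\le k\sum_jv_j^2|z_j|^2$. This follows from Cauchy–Schwarz when $\|z\|_0\le k$. Taking $v_j=1/|z_j|$ on the support gives the converse. ∎

The relaxation of (2) is

$$\mathsf R=\inf_{X\in\mathcal K_k}G(X),\qquad G(X)=\frac1m\sum_{i=1}^m\Big(\sqrt{a_i^HXa_i+\mu^2}-q_i\Big)^2.\tag{4}$$

Each summand is affine in $X$, minus a nonnegative multiple of the square root of an affine function. Hence (4) is a semidefinite program. Since $G(zz^H)=g(z,\mu)$, Lemma 1 gives $\mathsf R\le\mathsf P$, and every rank-one solution of (4) solves (2).

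> **Algorithm 1** Sparse Phase Retrieval via Smoothed Lifting (SPRSL)
>
> 1. **Input:** data $(a_i,q_i)_{i\le m}$, sparsity $k$, smoothing parameter $\mu$.
> 2. Solve (4) to obtain $\hat X$.
> 3. If $\hat X=\hat z\hat z^H$, **output** $\hat z$ as a global minimizer of (2).
> 4. Otherwise, **output** the lower bound $G(\hat X)\le\mathsf P$.

### 3.1 Smoothing Stage

The admissible values of $\mu$ are determined by a problem in two scalar variables. For $r,\nu\ge0$ let

$$\Gamma(r,\nu)=\mathbb E\big(\sqrt{r|b|^2+\nu}-q\big)^2,\qquad V(\nu)=\min_{r\ge0}\Gamma(r,\nu).$$

**Definition 2** (*Smoothing window*). Let $\mu_-\ge0$ be such that $\mu_-^2$ minimizes $V$, and let $\mu_+=\mathbb E[q|b|^2]$. For $\mu>0$, let $r_\mu$ minimize $\Gamma(\cdot,\mu^2)$ and set

$$w=1-\frac{q}{\sqrt{r_\mu|b|^2+\mu^2}}.$$

**Lemma 2.** *These minimizers are unique, and the following statements hold.*

1. *For $\mu>0$, $\mathbb Ew=V'(\mu^2)$, and this number has the sign of $\mu-\mu_-$.*
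2. *One has $\mu_-<\mu_+$. If $\mu\ge\mu_+$, then $r_\mu=0$. If $0<\mu<\mu_+$, then $r_\mu>0$ and $\mathbb E[w|b|^2]=0$.*
3. *For $\mu_-<\mu<\mu_+$, the equation $\mathbb E[w(c-w)_+]=0$ has a unique root $c>0$. The variable $\tilde w=\min(w,c)$ has positive mean, and*

$$\Lambda(\mu):=\frac{\mathbb E\tilde w^2}{(\mathbb E\tilde w)^2}=\frac{c^2}{\mathbb E\tilde w^2},\qquad 1\le\Lambda(\mu)\le\frac{\mathbb Ew^2}{(\mathbb Ew)^2}.\tag{5}$$

*Proof.* See Appendix A.

### 3.2 Certification Stage

For $\mu>0$, the gradient of $G$ at $zz^H$ is

$$S(z)=\frac1m\sum_{i=1}^m\Big(1-\frac{q_i}{\varphi_\mu(|a_i^Hz|)}\Big)a_ia_i^H,$$

and the Wirtinger gradient of $g$ is $2S(z)z$. The next lemma gives deterministic conditions under which a point that is stationary on its support solves (4).

**Lemma 3.** *Let $z$ have support $T$, with $a_i^Hz\ne0$ for some $i$. Put $S=S(z)$, $u=z/\|z\|_2$, $u_{\min}=\min_{j\in T}|u_j|$ and $P=I_T-u_Tu_T^H$. Suppose that, for some $0<\gamma\le\lambda$:*

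- **(C1)** *$S_{TT}u_T=0$ and $S_{TT}\succeq(\lambda+2\gamma)P$.*
- **(C2)** *$S_{JJ}\succeq(\lambda+2\gamma)I+Z$ for a Hermitian $Z$ whose entries have modulus at most $\lambda/k$.*
- **(C3)** *$\sqrt k\,\|S_{lT}\|_2+|(Su)_l|/u_{\min}\le\gamma$ for every $l\in J$.*

*Then $zz^H$ is the unique solution of (4), and*

$$G(X)-G(zz^H)\ge\gamma\operatorname{tr}\big((I-uu^H)X\big)\qquad\text{for all }X\in\mathcal K_k.\tag{6}$$

*Proof.* See Appendix B.

### 3.3 Exactness Conditions

For $\mu_-<\mu<\mu_+$ define

$$m_*=\frac2\beta\,\Lambda(\mu)\,k^2\log\frac n{k^2}.\tag{7}$$

The next two theorems are the main results.

**Theorem 1** (*Exactness*). *Fix $\mu\in(\mu_-,\mu_+)$ and $\varepsilon>0$. Suppose that $m\ge(1+\varepsilon)m_*$ and $mx_{\min}^2/\log n\to\infty$. Then w.h.p. (4) has a unique solution $\hat z\hat z^H$, and $\hat z$ is the unique global minimizer of (2) up to phase. The support of $\hat z$ is $T$, inequality (6) holds at $\hat z$ with a constant $\gamma>0$, and*

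$$d_r(\hat z,\sqrt{r_\mu}\,x)=O_P\big(\sqrt{k/m}\big).$$

The condition on $x_{\min}$ holds whenever $kx_{\min}\to\infty$. For comparison, [1] assumes that $x_{\min}$ is of order $1/\sqrt k$.

**Theorem 2** (*Constant gap*). *Suppose that $m/(k\log n)\to\infty$ and that either*

- **(a)** *$0\le\mu<\mu_-$, or*
- **(b)** *$\mu_-<\mu<\mu_+$ and $m\le(1-\varepsilon)m_*$ for a fixed $\varepsilon\in(0,1)$.*

*Then there is a constant $\Delta>0$ such that $\mathsf R\le\mathsf P-\Delta$ w.h.p. In particular, (4) has no solution of rank at most one.*

*Proof.* Theorem 1 is proved in Appendix D and Theorem 2 in Appendix E.

The constants in the two theorems match because one random matrix estimate supplies both the dual certificate and the competing feasible point. Fix $\kappa\in(0,2)$, let $\zeta$ be standard Gaussian in $\mathbb F$, and put

$$\tau^2=\frac{2\kappa}\beta\log\frac n{k^2},\qquad\eta(\xi)=\xi\Big(1-\frac\tau{|\xi|}\Big)_+,\qquad\alpha=\mathbb E[\bar\zeta\eta(\zeta)].$$

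The soft threshold $\eta$, with $\eta(0)=0$, acts entrywise on matrices.

**Lemma 4.** *Let $k\le m\le k^2L^3$, and let $d\in\mathbb R^m\setminus\{0\}$ be deterministic with $\|d\|_\infty\le L\|d\|_2/\sqrt m$. Let $\Xi$ be the matrix $B^H\operatorname{diag}(d)B/\|d\|_2$ with its diagonal set to zero. The following hold w.h.p., uniformly in $d$.*

1. *If $\kappa>1$ and $m\ge k^2$, then $\|\eta(\Xi)\|=o(\sqrt m)$.*
2. *If $\kappa<1$, then $Y=\eta(\Xi)/\alpha$ satisfies*

$$\|Y-\Xi\|=o(N/\sqrt m),\qquad\max_j\sum_l|Y_{jl}|\le(1+o(1))N/\tau.$$

*Proof.* See Appendix C.

Thresholding a Gram matrix to certify a bound follows [16, 17]. Separating a kernel matrix into a linear part and a remainder follows [22, 23]. Lemma 4 locates the level $\kappa=1$ at which the thresholded matrix passes from being negligible to reproducing the whole matrix after rescaling.

## 4 Advantages of the Proposed Approach

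This section explains why both the smoothing and the cone are needed. For $0<\mu<\mu_+$, Lemma 2 gives

$$\mathbb E\,S(\sqrt{r_\mu}\,x)=V'(\mu^2)\,(I-xx^H).\tag{8}$$

If $\mu<\mu_-$, more smoothing would lower the cost. The relaxation imitates the missing smoothing by adding a multiple of the identity to $X$, and so it leaves the rank-one matrices. If $\mu>\mu_-$, any mass orthogonal to $x$ raises the expected cost at rate at least $V'(\mu^2)$. Thus exactness comes from smoothing *more* than the value that best fits the data.

Next, $\mathcal K_k$ is contained in the cone that combines the constraints of [13] and [15],

$$\mathcal K_k'=\{X\succeq0:\ \|X\|_1\le k\operatorname{tr}X,\ \ X\preceq k\operatorname{Diag}X\}.$$

These two constraints do not suffice, even together.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose also that $m=o(n)$ and $\|x\|_\infty\ge2x_{\min}$. Then w.h.p. $\inf_{X\in\mathcal K_k'}G(X)<\mathsf P$.*

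*Proof.* See Appendix E.

## 5 Examples and Results

The examples below are evaluated analytically. No simulations are reported.

### Example 1: Noiseless Measurements

Let $q=|b|$. Then (1) holds, and $\Gamma(1,0)=0$ gives $\mu_-=0$. The upper endpoint $\mu_+=\mathbb E|b|^3$ equals $2\sqrt{2/\pi}$ in the real case and $3\sqrt\pi/4$ in the complex case.

As $\mu\uparrow\mu_+$, one has $r_\mu\to0$ and $w\to1-|b|/\mu_+$. The upper bound in (5) then tends to $\pi/2$ and $16/\pi-3$, respectively. Hence, for $\mu$ close to $\mu_+$, Theorem 1 applies with

$$m\ge3.15\,k^2\log(n/k^2)\ \ \text{(real)},\qquad m\ge2.10\,k^2\log(n/k^2)\ \ \text{(complex)}.$$

### Example 2: Noise Corruption

Let $q=|b+\sigma\xi|$ with $\xi$ standard Gaussian in $\mathbb F$, or $q=(|b|+\sigma\xi)_+$ with $\xi\sim\mathcal N(0,1)$. In both cases $\xi$ is independent of $b$, and $\sigma>0$ is arbitrary. Put $Q(s)=\mathbb E[q\mid|b|=s]$. This function is strictly increasing, so (1) follows from Chebyshev's association inequality.

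The ratio $Q(s)/s$ equals $\mathbb E|1+\sigma\xi/s|$ or $\mathbb E(1+\sigma\xi/s)_+$. As a function of $1/s$ it is convex with a strict minimum at zero, so it strictly decreases in $s$. The association inequality now gives $\mathbb E[q|b|]<\mathbb E[q/|b|]$, where the right side may be infinite.

The minimizer of $\Gamma(\cdot,0)$ is $r=(\mathbb E[q|b|])^2$. At that point the right derivative in $\nu$ is $1-\mathbb E[q/|b|]/\mathbb E[q|b|]<0$. Therefore $0<\mu_-<\mu_+$. At every noise level the unsmoothed relaxation has a constant gap, and a nonempty interval of smoothing parameters restores exactness.

## 6 Conclusion

The one-sided smoothing of SPRSF makes noisy sparse PR solvable to certified global optimality by a semidefinite program. The least smoothing needed is $\mu_-$, and inside the window the sampling threshold is (7). The results are asymptotic, assume that $k$ is known, and do not cover the endpoints of the window. The threshold concerns exactness of (4), and it is not a lower bound for estimating $x$ by other means.

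## Appendix A: Proof of Lemma 2

Write $\Gamma(r,\nu)=r+\nu+\mathbb Eq^2-2\mathbb E[q\sqrt{r|b|^2+\nu}]$. This function is continuous and coercive. It is strictly convex because $\mathbb P(q>0)>0$ and distinct pairs $(r,\nu)$ give almost surely distinct values of $r|b|^2+\nu$. Hence $V$ is strictly convex and the minimizers are unique.

For $\mu>0$, the convex function $V$ lies below the differentiable function $\Gamma(r_\mu,\cdot)$ and touches it at $\mu^2$. Thus $V'(\mu^2)=\partial_\nu\Gamma(r_\mu,\mu^2)=\mathbb Ew$, which proves statement 1.

Since $\partial_r\Gamma(0,\mu^2)=1-\mu_+/\mu$, we have $r_\mu>0$ exactly when $\mu<\mu_+$. In that case $0=\partial_r\Gamma(r_\mu,\mu^2)=\mathbb E[w|b|^2]$. At $\mu=\mu_+$, condition (1) gives $\mathbb Ew=1-\mathbb Eq/\mu_+>0$, so $\mu_+>\mu_-$. This proves statement 2.

Inside the window, $\mathbb Ew>0$ and $\mathbb E[w|b|^2]=0$ imply $\mathbb P(w<0)>0$. The function $c\mapsto\mathbb E[w(c-w)_+]$ is continuous and convex on $[0,\infty)$, is negative at zero, and tends to infinity. It therefore has a unique positive root.

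At this root, $\tilde w(c-\tilde w)=w(c-w)_+$ gives $\mathbb E\tilde w^2=c\,\mathbb E\tilde w$. This proves $\mathbb E\tilde w>0$ and the equality in (5). Also $c\,\mathbb Ew=\mathbb E[w\tilde w]$. Both inequalities in (5) now follow from Cauchy–Schwarz. ∎

## Appendix B: Proof of Lemma 3

Let $X=FF^H\in\mathcal K_k$, and denote the rows of $F$ by $F_j$. We identify $u$ with $u_T$ where convenient. Put

$$M=PF_T,\qquad s=\|M\|_F^2,\qquad t=\operatorname{tr}X_{JJ},$$

so that $s+t=\operatorname{tr}((I-uu^H)X)$.

Let $y$ be the row vector with entries $1/(ku_j)$, $j\in T$. Then $yu=1$ and $\|y\|_2\le1/(\sqrt k\,u_{\min})$. The row $F_\circ=yF_T$ is the average of the rows $F_j/u_j=u^HF_T+M_j/u_j$. An average minimizes the sum of squared distances, so

$$\sum_{j\in T}\|F_j/u_j\|_2^2-k\|F_\circ\|_2^2=\sum_{j\in T}\|F_j/u_j-F_\circ\|_2^2\le s/u_{\min}^2.\tag{9}$$

Test $|X|\preceq k\operatorname{Diag}X$ on the vector with entries $u_{\min}/|u_j|$ on $T$ and $1$ on $J$. By the triangle inequality,

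$$k^2u_{\min}^2\|F_\circ\|_2^2+2ku_{\min}\sum_{l\in J}|F_\circ F_l^H|+\|X_{JJ}\|_1\le ku_{\min}^2\sum_{j\in T}\|F_j/u_j\|_2^2+kt.$$

Combining this with (9) gives

$$2u_{\min}\sum_{l\in J}|F_\circ F_l^H|+\frac1k\|X_{JJ}\|_1\le s+t.\tag{10}$$

Testing on the indicator of $J$ also gives $\|X_{JJ}\|_1\le kt$.

Since $(I-uy)u=0$, we have $F_T=uF_\circ+(I-uy)M$. By (C3), every row of $R=S_{JT}(I-uy)$ has norm at most $\gamma/\sqrt k$. Therefore

$$\|R^HF_J\|_F^2=\operatorname{tr}(RR^HX_{JJ})\le\frac{\gamma^2}k\|X_{JJ}\|_1\le\gamma^2t.$$

Condition (C3) also gives $|(Su)_l|\le\lambda u_{\min}$, so

$$|\operatorname{tr}(F_J^HS_{JT}F_T)|\le\lambda u_{\min}\sum_{l\in J}|F_\circ F_l^H|+\gamma\sqrt{st}.$$

Adding the blocks of $S$, and using (C1), (C2) and (10), we obtain

$$\begin{aligned}\operatorname{tr}(SX)&\ge(\lambda+2\gamma)(s+t)-\frac\lambda k\|X_{JJ}\|_1-2\lambda u_{\min}\sum_{l\in J}|F_\circ F_l^H|-2\gamma\sqrt{st}\\&\ge\gamma(s+t).\end{aligned}$$

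Since $G$ is convex and $z^HSz=0$, this proves (6).

It follows that every solution of (4) is a multiple of $zz^H$. The identity $z^HSz=0$ and the assumption that some $a_i^Hz\ne0$ imply that $q_i|a_i^Hz|>0$ for some $i$. Hence $G$ is strictly convex along this ray, and the solution is unique. ∎

## Appendix C: Proof of Lemma 4

We use three published results.

- *Decoupling* [24]. Let $\omega_j$ be independent random variables, let $(\omega_j')$ be an independent copy, and let $h_{jl}$ take values in a Banach space. For a universal $C$,
$$\mathbb P\Big(\Big\|\sum_{j\ne l}h_{jl}(\omega_j,\omega_l)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{j\ne l}h_{jl}(\omega_j',\omega_l)\Big\|\ge t\Big).$$
- *Matrix Chernoff bound* [25]. Let $W_j$ be independent $N\times N$ matrices with $0\preceq W_j\preceq KI$. If $t\ge6\|\sum_j\mathbb EW_j\|$, then $\mathbb P(\|\sum_jW_j\|\ge t)\le N2^{-t/K}$.
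- *Gaussian hypercontractivity* [26]. If $\psi^{(\ell)}$ is the Hermite component of $\psi$ of degree $\ell$, then $\sum_\ell\rho^\ell\|\psi^{(\ell)}\|_2^2\le\|\psi\|_{1+\rho}^2$ for $0<\rho\le1$.

We also use Bernstein's inequality and standard bounds on Gaussian matrices [27]. In particular, for each fixed $h\in\mathbb R^m$, with probability at least $1-1/n$,

$$\max_{j,l}\Big|\big(B^H\operatorname{diag}(h)B\big)_{jl}-\delta_{jl}\sum_ih_i\Big|\le CL\|h\|_2.\tag{11}$$

In this appendix $\tilde O$ hides fixed powers of $L$. By (3), these powers are $m^{o(1)}$. Set

$$D=\frac{\operatorname{diag}(d)}{\|d\|_2},\qquad p=e^{-\beta\tau^2/2}=\Big(\frac{k^2}n\Big)^\kappa,\qquad\theta=\frac{L^3}{\sqrt m},\qquad\psi(\xi)=\frac{\eta(\xi)}\alpha-\xi.$$

By (11), w.h.p. the columns $B_j$ of $B$ satisfy

$$|B_j^HD^2B_l-\delta_{jl}|\le\theta\qquad\text{for all }j,l.\tag{12}$$

**Step 1: Scalar estimates.** Gaussian tail bounds give $\mathbb P(|\zeta|>\tau)\le p$. They also show that $\mathbb E|\eta(\zeta)|^v$ is within a power of $L$ of $p$, uniformly for $1\le v\le2$. The same holds for

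$$\alpha=\mathbb E|\eta(\zeta)|^2+\tau\,\mathbb E|\eta(\zeta)|\ge\tau\,\mathbb E|\eta(\zeta)|.\tag{13}$$

Let $|s-1|\le\theta$. On $\{|\xi|\le L\}$, the densities of $s\zeta$ and $\zeta$ have ratio $1+O(\theta L^2)$. The complementary region contributes less than any fixed power of $1/n$. Replacing $\zeta$ by $s\zeta$ therefore changes each of the above expectations by a factor $1+\tilde O(\theta)$. For $\psi_s(\zeta)=\psi(s\zeta)$ it follows that

$$\|\psi_s\|_2^2=\tilde O(1/p),\qquad\|\psi_s\|_{1+1/L}=\tilde O(p^{-1/L})=\tilde O(1),\qquad\mathbb E[\bar\zeta\psi_s(\zeta)]=\tilde O(\theta).\tag{14}$$

**Step 2: The decoupled matrix.** Let $B'$ be an independent copy of $B$, and put $\Psi_{jl}=\psi(B_j'^HDB_l)$ for all $j,l$. Condition on a matrix $B$ satisfying (12). The rows $\Psi_j$ are then independent, with a common second moment matrix $\Sigma$. Its diagonal entries are $\tilde O(1/p)$.

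An off-diagonal entry has the form $\mathbb E[\psi_s(\zeta)\overline{\psi_{s'}(\zeta')}]$, where the correlation of $\zeta$ and $\zeta'$ has modulus $\rho\le2\theta$. The function $\psi$ commutes with multiplication by unimodular scalars. We may therefore take the correlation to be $\rho$ without changing the modulus of the entry.

The same symmetry shows that $\psi_s$, as a function on $\mathbb R^\beta$, has only odd Hermite components, and that its linear component is a multiple of $\zeta$. Mehler's formula, hypercontractivity and (14) bound the modulus of the entry by

$$\rho\|\psi_s^{(1)}\|_2\|\psi_{s'}^{(1)}\|_2+(\rho L)^3\sum_{\ell\ge3}L^{-\ell}\|\psi_s^{(\ell)}\|_2\|\psi_{s'}^{(\ell)}\|_2=\tilde O(m^{-3/2}).$$

Summing along a row gives $\|\Sigma\|=\tilde O(1/p+Nm^{-3/2})$.

To bound the norm of $\Psi_j$, condition instead on $B'$, which also satisfies (12) w.h.p. The variables $B_j'^HDB_l$, $l\le N$, are independent copies of $s\zeta$ with $|s-1|\le\theta$. With probability $1-O(n^{-2})$, all of them have modulus at most $L$, and only $O(Np+L)$ have modulus above $\tau$. Hence w.h.p. every row satisfies $\|\Psi_j\|_2^2\le K$, for a deterministic $K=\tilde O(N/p+1/p^2)$.

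Apply the matrix Chernoff bound, conditionally on $B$, to the matrices $\Psi_j^H\Psi_j\mathbf 1\{\|\Psi_j\|_2^2\le K\}$. Their means are at most $\Sigma$, so w.h.p. $\|\Psi\|^2=\tilde O(N\|\Sigma\|+K)$. Removing the diagonal of $\Psi$ changes its norm by at most $\sqrt K$. Decoupling now gives, w.h.p.,

$$\|\eta(\Xi)/\alpha-\Xi\|=\tilde O\big(\sqrt{N/p}+1/p+Nm^{-3/4}\big).\tag{15}$$

**Step 3: The case $\kappa>1$.** Since $m=o(N)$, w.h.p. $\|\Xi\|\le2\|B\|^2\|D\|=\tilde O(N/\sqrt m)$. By (15),

$$\|\eta(\Xi)\|=\tilde O\big(Np/\sqrt m+\sqrt{Np}+1\big).$$

Here $Np\le k^2n^{-2\delta(\kappa-1)}\le mn^{-2\delta(\kappa-1)}$, which proves statement 1.

**Step 4: The case $\kappa<1$.** Now $Np\ge\frac12k^2n^{2\delta(1-\kappa)}$, so $Np/m$ is at least a positive power of $n$. The right side of (15) is then $o(N/\sqrt m)$.

Given a column $B_j$ with $|\|DB_j\|_2-1|\le\theta$, the variables $|\eta(\Xi_{jl})|$, $l\ne j$, are independent. By Step 1 and (13), their means are at most $(1+o(1))\alpha/\tau$. W.h.p. none of them exceeds $L$, and $N\alpha/\tau$ is at least a positive power of $n$. Bernstein's inequality for the variables truncated at $L$, followed by a union bound over $j$, gives the bound on the row sums. ∎

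## Appendix D: Proof of Theorem 1

As in the primal–dual witness method [28], we construct a candidate on $T$ and then verify Lemma 3. Write $r=r_\mu$ and $z_0=\sqrt r\,x$, and let $w_i$ be the value of $w$ at $(b_i,q_i)$. By (3), (5) and (7), $m/k^2\to\infty$.

**Step 1: The candidate.** In Steps 1 and 2 all vectors are restricted to $T$. Consider an average of $m$ independent matrices of order at most $2k$ whose entries have bounded variance. By Chebyshev's inequality, it is within $O_P(k/\sqrt m)=o_P(1)$ of its mean in Frobenius norm. This applies to $S_{TT}(z_0)$ and to the real Hessian of $g$ at $z_0$. It also gives

$$\Big\|\frac1m\sum_i(1+q_i)^2a_{i,T}a_{i,T}^H\Big\|=O_P(1).\tag{16}$$

Let $\mathcal H=\{h\in\mathbb F^T:x^Hh\in\mathbb R\}$. The second derivative of $g$ at $z_0$ in a direction $h$ is

$$\frac2m\sum_i\Big[w_i|a_i^Hh|^2+\frac{rq_i\,(\operatorname{Re}\bar b_ia_i^Hh)^2}{(r|b_i|^2+\mu^2)^{3/2}}\Big].$$

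For $h=sx+h_\perp\in\mathcal H$ with $h_\perp\perp x$, Lemma 2 shows that its expectation is at least

$$2(\mathbb Ew)\|h_\perp\|_2^2+2s^2\,\mathbb E\frac{rq|b|^4}{(r|b|^2+\mu^2)^{3/2}}\ge c_0\|h\|_2^2$$

for a constant $c_0>0$.

Choose a deterministic radius $\varrho$ with $\sqrt{k/m}\ll\varrho\ll(k+\log m)^{-1/2}$. Let $\mathcal B$ be the closed ball of that radius about $z_0$ in $z_0+\mathcal H$. Since $\max_i\|a_{i,T}\|_2=O_P(\sqrt{k+\log m})$,

$$\sup_{z\in\mathcal B}\max_i|a_i^H(z-z_0)|=o_P(1).\tag{17}$$

The function $t\mapsto\varphi_\mu(|t|)$ has bounded third derivatives on $\mathbb R^\beta$. By (16) and (17), the Hessian of $g$ varies by $o_P(1)$ over $\mathcal B$. Hence w.h.p. $g$ is $c_0/2$-strongly convex on $\mathcal B$. Define $\hat z$ as the minimizer on $\mathcal B$ when it is unique, and as $z_0$ otherwise. It is independent of $B$.

The restricted gradient at $z_0$ has mean zero by (8), and its expected squared norm is $O(k/m)$. Strong convexity gives

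$$\|\hat z-z_0\|_2=O_P\big(\sqrt{k/m}\big).\tag{18}$$

Thus w.h.p. $\hat z$ is interior to $\mathcal B$, and the derivative of $g$ there vanishes along $\mathcal H$. In the complex case it also vanishes along $\sqrt{-1}\,\hat z$ by phase invariance, and this direction is complementary to $\mathcal H$. Therefore $S_{TT}\hat z_T=0$, where $S=S(\hat z)$.

**Step 2: The entries of the candidate.** A unitary map of $\mathbb F^T$ that fixes $x$ preserves the law of the data, and $\hat z$ is equivariant under it. The component of $\hat z$ orthogonal to $x$ therefore has a uniformly distributed direction. By (18), its largest entry is $O_P(\sqrt{\log k/m})=o_P(x_{\min})$. Consequently,

$$\max_{j\in T}|\hat z_j/x_j-\sqrt r|=o_P(1).\tag{19}$$

So w.h.p. $\hat z$ has support $T$, and $u=\hat z/\|\hat z\|_2$ has $u_{\min}\ge x_{\min}/2$. Since the vectors $a_{i,T}$ span $\mathbb F^T$, some $a_i^H\hat z$ is nonzero.

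**Step 3: Condition (C1).** Fix $1<\kappa<\min(2,1+\varepsilon)$, and choose constants $0<\gamma\le\lambda$ with

$$\sqrt{\frac\kappa{1+\varepsilon}}\;\mathbb E\tilde w<\lambda<\lambda+2\gamma<\mathbb E\tilde w.\tag{20}$$

By (17), the weights $\hat w_i=1-q_i/\varphi_\mu(|a_i^H\hat z|)$ satisfy $|\hat w_i-w_i|\le o_P(1)q_i$ uniformly in $i$. Then (8), (16) and (18) give $\|S_{TT}-(\mathbb Ew)P\|=o_P(1)$. Since $S_{TT}=PS_{TT}P$ and $\mathbb Ew\ge\mathbb E\tilde w$, condition (C1) holds w.h.p.

**Step 4: Condition (C2).** Condition on $(a_{i,T},q_i)_{i\le m}$ and put $d_i=\min(\hat w_i,c)$. Then

$$S_{JJ}\succeq\tilde S:=\frac1mB^H\operatorname{diag}(d)B.$$

In probability, $\frac1m\sum_id_i\to\mathbb E\tilde w$ and $\frac1m\|d\|_2^2\to\mathbb E\tilde w^2$. By (11), the diagonal entries of $\tilde S$ are uniformly $\mathbb E\tilde w+o_P(1)$, and its other entries are uniformly $O_P(L/\sqrt m)$.

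If $m>k^2L^3$, those other entries are $o_P(1/k)$. Then (C2) holds w.h.p. with $Z$ equal to the off-diagonal part of $\tilde S$.

If $m\le k^2L^3$, then $\|d\|_\infty=O_P(\sqrt L)$ because $q$ is sub-Gaussian, so Lemma 4 applies. Put

$$Z=\frac{\|d\|_2}m\big(\Xi-\eta(\Xi)\big).$$

Statement 1 of Lemma 4 gives $\|\tilde S-(\mathbb E\tilde w)I-Z\|=o_P(1)$. Moreover, by (5) and (7),

$$k\max_{j,l}|Z_{jl}|\le\frac{k\tau\|d\|_2}m\le(1+o_P(1))\sqrt{\frac\kappa{1+\varepsilon}}\;\mathbb E\tilde w.$$

Now (20) gives (C2) w.h.p.

**Step 5: Condition (C3).** Under the same conditioning, each row $S_{lT}=\frac1m\sum_i\hat w_ia_{i,l}a_{i,T}^H$ is a centered Gaussian vector. By (16), its covariance has norm $O_P(1/m)$. Gaussian concentration and a union bound give

$$\max_{l\in J}\|S_{lT}\|_2=O_P\Big(\sqrt{\frac{k+L}m}\Big),\qquad\max_{l\in J}|(Su)_l|=O_P\Big(\sqrt{\frac Lm}\Big).$$

Both $k(k+L)/m$ and $L/(mx_{\min}^2)$ tend to zero, so (C3) holds w.h.p. Lemmas 1 and 3, together with (18), complete the proof. ∎

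## Appendix E: Proofs of Theorems 2 and 3

**Step 1: A lower bound on $\mathsf P$.** Let $A$ be the matrix with rows $a_i^H$. Since $m/(k\log n)\to\infty$, w.h.p. $\frac12\|v\|_2\le\|Av\|_2/\sqrt m\le2\|v\|_2$ for every $2k$-sparse $v$ [27]. On this event, $\sqrt{g(\cdot,\mu)}$ is $2$-Lipschitz on the $k$-sparse vectors and is at least $\frac12\|z\|_2-(\frac1m\sum_iq_i^2)^{1/2}$. Comparison with $z=0$ restricts (2), w.h.p., to a ball of constant radius.

At any fixed resolution, the $k$-sparse vectors in this ball have a net with $e^{O(k\log n)}$ points. At these points the summands of $g$ are uniformly sub-exponential. Bernstein's inequality and a union bound give

$$\mathsf P\ge\inf_{z\in\mathbb F^n}\mathbb Eg(z,\mu)-o_P(1).\tag{21}$$

For any $\mu_0\in(0,\mu_+)$, let $w^0$ be the weight of Definition 2 at $\mu_0$. Apply the tangent inequality to the convex function $s\mapsto(\sqrt s-q)^2$ at $s=r_{\mu_0}|b|^2+\mu_0^2$. Since $\mathbb E[w^0|b|^2]=0$, this yields

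$$\mathbb Eg(z,\mu)\ge V(\mu_0^2)+(\mathbb Ew^0)\big(\|z_\perp\|_2^2+\mu^2-\mu_0^2\big),\tag{22}$$

where $z_\perp$ is the component of $z$ orthogonal to $x$.

**Step 2: Theorem 2(a).** Take $\mu_0=\mu_-$, so that $\mathbb Ew^0=0$. The polynomials $|a^Hz|^2+\mu^2$ and $r_{\mu_-}|a^Hx|^2+\mu_-^2$ have different constant terms, so they differ almost surely. Hence (22) is strict for every $z$.

The expectation $\mathbb Eg(z,\mu)$ is a continuous, coercive function of $(|x^Hz|,\|z_\perp\|_2)$ that does not depend on $n$. Its minimum therefore exceeds $V(\mu_-^2)$ by a positive constant.

On the other hand, the matrix

$$X=r_{\mu_-}xx^H+\frac{\mu_-^2-\mu^2}n\,I$$

belongs to $\mathcal K_k$. Since $\|a_i\|_2^2/n\to1$ in mean square, $G(X)\to V(\mu_-^2)$ in probability. Together with (21), this proves (a).

**Step 3: A descent direction.** From now on $\mu_-<\mu<\mu_+$. Taking $\mu_0=\mu$ in (22) gives

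$$\mathsf P\ge V(\mu^2)-o_P(1).\tag{23}$$

By Lemma 2, the variable $f_0=1-\tilde w/c\ge0$ satisfies $\mathbb E[wf_0]=0$ and $\mathbb E(f_0-1)^2=1/\Lambda(\mu)$. Add to it a small positive multiple of $\mathbf 1\{w<0\}$, and clip the result to $[1/K,K]$ for a large constant $K$. This gives a function $f$ of $w$ and a constant $\kappa$ such that

$$\frac1K\le f\le K,\qquad\mathbb E[wf]<0,\qquad(1-\varepsilon)\Lambda(\mu)\,\mathbb E(f-1)^2<\kappa<1.\tag{24}$$

The derivative of $s\mapsto\mathbb E(\sqrt{r_\mu|b|^2+\mu^2+sf}-q)^2$ at zero is $\mathbb E[wf]$. We can therefore fix $s>0$ and $\Delta>0$ with

$$\mathbb E\big(\sqrt{r_\mu|b|^2+\mu^2+sf}-q\big)^2=V(\mu^2)-2\Delta.\tag{25}$$

Let $f_i$ be the value of $f$ at $(b_i,q_i)$, and put $d_i=f_i-1$. The vector $d$ is independent of $B$. Define

$$U=I_N+\frac1NB^H\operatorname{diag}(d)B.$$

If $m=o(n)$, then $\|BB^H/N-I_m\|=o_P(1)$. It follows that

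$$\frac1{2K}I\preceq U\preceq2KI\ \ \text{w.h.p.},\qquad\Big\|\frac1NBUB^H-\operatorname{diag}(f_i)\Big\|=o_P(1).\tag{26}$$

**Step 4: Theorem 2(b).** Here $k\le m\le k^2L^3=o(n)$. The entries of $d$ are bounded, and $\|d\|_2^2/m\to\mathbb E(f-1)^2>0$ in probability. Thus statement 2 of Lemma 4 applies conditionally on $d$, with $\kappa$ from (24). Set

$$U'=I_N+\frac{\|d\|_2}N\,Y.$$

The off-diagonal part of $U$ is $\|d\|_2\Xi/N$. By (11), its diagonal entries are uniformly $1+o_P(1)$. Hence $\|U'-U\|=o_P(1)$. So w.h.p. $U'\succeq0$, and the second statement in (26) also holds for $U'$.

By (7) and Lemma 4, every absolute row sum of $U'$ is at most

$$1+(1+o(1))\frac{\|d\|_2}\tau\le1+(1+o_P(1))\,k\sqrt{\frac{(1-\varepsilon)\Lambda(\mu)\,\mathbb E(f-1)^2}\kappa}.$$

By (24), this is less than $k$ w.h.p. Therefore $|U'|\preceq kI=k\operatorname{Diag}U'$.

Place $U'$ in the $J\times J$ block of an $n\times n$ matrix and let $X=r_\mu xx^H+sU'/N$. Then w.h.p. $X\in\mathcal K_k$, and

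$$a_i^HXa_i=r_\mu|b_i|^2+sf_i+o_P(1)\qquad\text{uniformly in }i.$$

By (25) and the law of large numbers, $G(X)\to V(\mu^2)-2\Delta$ in probability. Together with (23), this proves (b).

**Step 5: Theorem 3.** We may assume $\varepsilon<1$. The construction of Step 3 requires only $m=o(n)$. By (26), w.h.p. $U\preceq4K^2\operatorname{Diag}U\preceq k\operatorname{Diag}U$. Hence $X_1=r_\mu xx^H+sU/N$ satisfies $0\preceq X_1\preceq k\operatorname{Diag}X_1$. By (23), (25), (26) and Theorem 1, w.h.p.

$$G(X_1)<\mathsf P=G(\hat z\hat z^H).$$

By (19) and $\|x\|_\infty\ge2x_{\min}$, the nonzero entries of $\hat z$ do not all have the same modulus. Thus $\|\hat z\hat z^H\|_1<k\operatorname{tr}(\hat z\hat z^H)$. For small $t>0$, the matrix $(1-t)\hat z\hat z^H+tX_1$ then lies in $\mathcal K_k'$. By convexity, its cost is below $\mathsf P$. ∎

## References

1. S. Pinilla, J. Bacca, H. Arguello, SPRSF: Sparse phase retrieval via smoothing function, arXiv:1807.09703 (2018)
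2. Y. Shechtman, Y.C. Eldar, O. Cohen, H.N. Chapman, J. Miao, M. Segev, Phase retrieval with application to optical imaging, IEEE Signal Process. Mag. **32**(3) (2015)
3. T.T. Cai, X. Li, Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. **44**(5) (2016)
4. G. Wang, L. Zhang, G.B. Giannakis, M. Akçakaya, J. Chen, Sparse phase retrieval via truncated amplitude flow, arXiv:1611.07641 (2016)
5. J. Chen, A. Maleki, Instance optimal sparse recovery from nonlinear observations: a unified framework, arXiv:2609.02120 (2026)
6. E.J. Candès, T. Strohmer, V. Voroninski, PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming, Comm. Pure Appl. Math. **66**(8) (2013)
7. H. Ohlsson, A. Yang, R. Dong, S. Sastry, CPRL: an extension of compressive sensing to the phase retrieval problem, in *Advances in Neural Information Processing Systems* (2012)
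8. X. Li, V. Voroninski, Sparse signal recovery from quadratic measurements via convex programming, arXiv:1209.4785 (2012)
9. Y. Chen, Y. Chi, A.J. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming, IEEE Trans. Inf. Theory **61**(7) (2015)
10. A.D. McRae, J. Romberg, M.A. Davenport, Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer, arXiv:2111.04652 (2021)
11. A.S. Bandeira, N. Boumal, A. Singer, Tightness of the maximum likelihood semidefinite relaxation for angular synchronization, Math. Program. **163** (2017)
12. M. Pilanci, M.J. Wainwright, L. El Ghaoui, Sparse learning via Boolean relaxations, Math. Program. **151** (2015)
13. A. d'Aspremont, L. El Ghaoui, M.I. Jordan, G.R.G. Lanckriet, A direct formulation for sparse PCA using semidefinite programming, SIAM Rev. **49**(3) (2007)
14. R. Krauthgamer, B. Nadler, D. Vilenchik, Do semidefinite relaxations solve sparse PCA up to the information limit?, Ann. Statist. **43**(3) (2015)
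15. D. Cifuentes, Z. Li, Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron, arXiv:2603.18215 (2026)
16. Y. Deshpande, A. Montanari, Sparse PCA via covariance thresholding, J. Mach. Learn. Res. **17** (2016)
17. T. d'Orsi, P.K. Kothari, G. Novikov, D. Steurer, Sparse PCA: algorithms, adversarial perturbations and certificates, in *IEEE Symposium on Foundations of Computer Science* (2020)
18. M.J. Feldman, T. Misiakiewicz, E. Romanov, Sparse PCA: phase transitions in the critical regime, arXiv:2412.21038
19. J.-F. Cai, M. Huang, D. Li, Y. Wang, The global landscape of phase retrieval I: perturbed amplitude models, arXiv:2112.07993 (2021)
20. A.D. McRae, Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes, arXiv:2511.19045 (2025)
21. E.G. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. **405** (2005)
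22. X. Cheng, A. Singer, The spectrum of random inner-product kernel matrices, Random Matrices Theory Appl. **2**(4) (2013)
23. Z. Fan, A. Montanari, The spectral norm of random inner-product kernel matrices, Probab. Theory Related Fields **173** (2019)
24. V.H. de la Peña, S.J. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, Ann. Probab. **23**(2) (1995)
25. J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. **12**(4) (2012)
26. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chapter 5
27. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027 (2010)
28. M.J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inf. Theory **55**(5) (2009)
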